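# The Price of Convexifying Max Pooling in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexified graph neural networks replace nonlinear filters by elements of a reproducing kernel Hilbert space. The aim is to come within $O(1/\sqrt m)$ of the best graph convolutional network (GCN) by solving a convex program on $m$ graphs. We determine how far this approach extends to ***max pooling***. Consider norm-bounded one-layer GCNs on $n$-node graphs with at least $n$ features, trained with cross-entropy. Let the activation be Lipschitz with a positive right derivative at zero. We prove that the best kernel method needs $n^{\Theta(1/\varepsilon^2)}$ graphs to guarantee excess risk $\varepsilon$ on every distribution, provided that $\varepsilon$ is small and $\log n\ge\exp(C(\log\log\frac1\varepsilon)^2)$. In this range, the optimal kernel rate is $\sqrt{\log n/\log m}$, while non-convex training attains $\sqrt{\log n/m}$ up to logarithms in $m$. The same lower bound holds for the number of variables in any convex upper bound on the loss that is tight to within $\varepsilon$. The proof builds narrow DNF formulas of *linear* approximate degree, with a constant gap between true and false inputs.

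## 1 INTRODUCTION

Graph neural networks classify a graph in two stages. Message passing computes a representation of each node, and a permutation-invariant pooling function merges these representations. Training is non-convex, which has prompted a search for convex substitutes with provable guarantees.

Cohen, Agmon and Shaham (2026) propose such a substitute, following the convexified convolutional networks of Zhang et al. (2017). They kernelize the filters of a GCN and state that the resulting model has risk at most that of the best GCN plus $\mathrm{Const}/\sqrt m$. Their setup allows any fixed permutation-invariant pooling, but assumes that the loss is convex in the node outputs. Sum and mean pooling meet this assumption. Max pooling does not, since $\log(1+e^{-\max(a,b)})$ is not convex in $(a,b)$. To cover it, the pooling itself must be convexified.

In this paper, we find the cost of doing so. Fix the number of hops, the filter radius, and a 1-Lipschitz activation with a positive right derivative at zero. Assume there are at least $n$ features, $\varepsilon$ is small, and $\log n\ge\exp(C(\log\log\frac1\varepsilon)^2)$. For binary classification with cross-entropy, we prove the following.

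- **Every kernel method needs $n^{\Omega(1/\varepsilon^2)}$ graphs** to have excess risk below $\varepsilon$ on all distributions. This holds for any kernel, regularizer and optimizer. The hard inputs are forests of stars with one-hot node labels and noisy graph labels.
- **Every convex upper bound on the loss needs $n^{\Omega(1/\varepsilon^2)}$ variables** to be tight to within $\varepsilon$. Its predictor may depend nonlinearly on those variables.
- **One explicit kernel needs only $n^{O(1/\varepsilon^2)}$ graphs.** So the sample exponent is optimal up to a constant factor.

In particular, no kernel method has a guarantee of the form $\mathrm{poly}(n)/m^{\alpha}$ with $\alpha>0$ against max pooling. This is so even for the identity activation, where mean pooling gives an ordinary linear model.

The main difficulty is to reach the exponent $1/\varepsilon^2$ with no loss. It leads to a question about polynomial approximation, which we answer by iterating the transformation in Figure 1.

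$$
\boxed{\text{list}}\to\boxed{\text{(1) secret-share each symbol}}\to\boxed{\text{(2) match moments}}\to\boxed{\text{(3) sample}}\to\boxed{\text{harder list}}
$$

*Figure 1: One round of hardness amplification.*

## 2 RELATED WORK

**Convex Neural Networks.** Zhang et al. (2017) accommodate average pooling, which preserves linearity. Ergen and Pilanci (2021) give exact convex programs for convolutional networks with max pooling. These enumerate activation patterns, whose number can be exponential in the filter dimension. Mroueh et al. (2015) study random features built from maxima of projections. Our upper bound is a short Gaussian smoothing argument in a similar spirit.

**Sample Complexity of Max Pooling.** Without convexity, max pooling is statistically cheap. The covering argument of Ledent et al. (2021) and Vardi et al. (2022, Section 5.2) gives excess risk $O(\log m\sqrt{\log(mn)/m})$ for exact empirical risk minimization. We use this bound only for comparison.

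**Lower Bounds for Linear Methods.** Dimension arguments limit kernels and random features for many targets (Klivans and Sherstov, 2010; Yehudai and Shamir, 2019; Kamath et al., 2020; Hsu et al., 2021). Daniely et al. (2014) treat large-margin halfspaces, and Chornomaz et al. (2025) study reductions to convex optimization. We know of no earlier determination of the cost of max pooling. We pass from polynomials to arbitrary feature spaces by the pattern matrix method of Sherstov (2011).

**Approximate Degree.** Applied to the OR function, that method gives the exponent $1/\varepsilon$. For each fixed $\delta>0$, Bun and Thaler (2017) construct DNFs on $L$ variables with polylogarithmic width and approximate degree $\Omega(L^{1-\delta})$. Sherstov (2022) achieves constant width. His formulas would give the exponent $\varepsilon^{-2+2\delta}$, which is the best we can extract from earlier work. The sharp exponent requires both linear degree and a constant gap.

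Our recursion follows Bun and Thaler, who alternate OR gadgets with the list encoding of Ambainis (2005). Our gadget is a version of the dual polynomial of Špalek (2008), whose decay was exploited by Bun et al. (2018). We add a layer of error-correcting secret sharing (Ozarow and Wyner, 1984; Chen et al., 2007). It makes the logarithmic overhead of each round multiply the degree as well as the length, and it preserves the gap. Bogdanov et al. (2016) established the general link between approximate degree and secret sharing.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. Norms and inner products of functions on a finite set use the uniform probability measure.

## 3 PRELIMINARIES

An input $\mathcal G=(\mathcal S,\mathcal X)$ consists of a graph shift operator $\mathcal S\in\mathbb R^{n\times n}$ and a signal $\mathcal X\in\mathbb R^{n\times F}$. Let $\mathbf z_i^k=[\mathcal S^k\mathcal X]_i$. We assume $\|\mathbf z_i^k\|_2\le1$ for $0\le k\le K$, where $K\ge1$. Given a 1-Lipschitz activation $\sigma$ and a filter $\mathbf a=(\mathbf a_0,\dots,\mathbf a_K)$, a max-pooled channel is

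$$
\phi_{\mathbf a}(\mathcal G)=\max_{i\in[n]}\sigma\Big(\sum_{k=0}^K\langle\mathbf z_i^k,\mathbf a_k\rangle\Big)-\sigma(0).
$$

As in the generalization theorem of Cohen et al., we take one convolutional layer and two output channels. The score is their difference:

$$
\mathcal F_{\max}=\{\phi_{\mathbf a}-\phi_{\mathbf a'}:\ \|\mathbf a_k\|_2,\|\mathbf a'_k\|_2\le R\text{ for all }k\}.
$$

Labels are $y\in\{\pm1\}$, and the loss is $J(t,y)=\log(1+e^{-yt})$. For a distribution $\mathcal D$, put $\mathcal L_{\mathcal D}(h)=\mathbb E\,J(h(\mathcal G),y)$ and $\mathrm{opt}(\mathcal D)=\inf_{\Phi\in\mathcal F_{\max}}\mathcal L_{\mathcal D}(\Phi)$.

### 3.1 Convex Training

We consider two notions of convexification.

A ***linear learner of width $P$*** fixes a space $U_0$ of real functions on inputs, and a further space $U(\mathcal G)$ for each input. All have dimension at most $P$, and they may be random if independent of the data. Given $m$ i.i.d. examples, the learner uses any rule to output

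$$
\hat h\in U_0+U(\mathcal G^{(1)})+\dots+U(\mathcal G^{(m)}).
$$

A kernel method is the case $U(\mathcal G)=\mathrm{span}\{\kappa(\mathcal G,\cdot)\}$, which has width 1. A model with $P$ fixed or random features has width $P$. A single convexified layer of Cohen et al. with sum pooling has width $n(K+1)$, with or without the Nyström approximation.

A ***convex surrogate with $P$ variables*** consists of a nonempty convex set $\mathcal K\subseteq\mathbb R^P$, arbitrary predictors $(f_\theta)_{\theta\in\mathcal K}$, and finite functions $\tilde J(\theta;\mathcal G,y)$ that are convex in $\theta$ and satisfy

$$
\tilde J(\theta;\mathcal G,y)\ge J(f_\theta(\mathcal G),y).
$$

Here $f_\theta$ may itself use max pooling.

## 4 CONVEXIFICATION OF MAX POOLING

Section 4.1 reduces the problem to a question about formulas, which Section 4.2 answers. Section 4.3 gives a kernel algorithm, and Section 4.4 shows that its rate is optimal.

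### 4.1 From Max Pooling to Formulas

A *formula* of length $L$ and width $W$ over a finite alphabet $\Sigma$ is a nonempty family $\mathcal T$ of *terms*. Each term is a set of $W$ literals $(i,a)\in[L]\times\Sigma$ with distinct positions $i$. The *value* of a list $x\in\Sigma^L$ is

$$
\mathrm{val}(x)=\max_{T\in\mathcal T}\frac1W\big|\{(i,a)\in T:x_i=a\}\big|.
$$

A function on $\Sigma^L$ has *degree less than $d$* if it is a sum of functions that each depend on fewer than $d$ positions. An *$\eta$-separator* is a function $p:\Sigma^L\to[-1,1]$ such that

$$
\mathrm{val}(x)\ge1-\eta\ \Rightarrow\ p(x)\ge\eta,\qquad \mathrm{val}(x)\le\eta\ \Rightarrow\ p(x)\le-\eta .
$$

The formula is *$(d,\eta)$-hard* if no $\eta$-separator has degree less than $d$. This property persists when $\eta$ increases.

To see the connection with GCNs, write lists and terms as normalized indicator vectors. The largest inner product of $x$ with a term is then $\sqrt{W/L}\,\mathrm{val}(x)$. Appendix E turns a hard formula into a lower bound of $n^{\Omega(d/W)}$ at accuracy $\varepsilon\asymp\sqrt{W/L}$. The exponent is thus of order $(d/L)/\varepsilon^2$, so we need $d=\Omega(L)$ while $L/W$ grows.

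### 4.2 Narrow Formulas of *Linear* Degree

One round of Figure 1 improves the ratio $d/L$. In Appendices A and B, we prove:

**Lemma 4.1.** *Suppose a formula of length $L$ and width $W$ is $(d,\eta)$-hard, where $2\le|\Sigma|\le L$, $d\ge1$ is an integer, and $0<\eta\le1/2$. Let $u\ge64$ and $g$ be powers of two with*

$$
g\ge8u^4,\qquad L/d\ge g^{12}.
$$

*Put $b=u^2\lceil\log_2L\rceil$. Then there is a $(d',\eta+3/u)$-hard formula of length $L'$ and width $W'$, over an alphabet of size between $2$ and $L'$, where*

$$
L'=g^3bL,\qquad W'=bW,\qquad d'=g^4bd .
$$

The factor $b$ appears in all three parameters, so it cancels from their ratios. Iterating the lemma gives the next two results, proved in Appendix C.

**Theorem 4.2.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. For every sufficiently large $\lambda$, there is a $(d,1/10)$-hard formula with $2\le|\Sigma|\le L$ and*

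$$
d\ge c_0L,\qquad c_0\lambda\le L/W\le\lambda,\qquad W\le\exp\big(C_0(\log\log\lambda)^2\big).
$$

**Corollary 4.3.** *For infinitely many $\nu$, there is a monotone DNF on $\nu$ Boolean variables, of width $\exp(O((\log\log\nu)^2))$, whose pointwise $1/3$-approximation by a polynomial requires degree $\Omega(\nu)$.*

These DNFs have superpolynomial size, so the corollary gives no bound for $\mathsf{AC}^0$.

### 4.3 The Algorithm for Learning with Max Pooling

Let $\boldsymbol\gamma$ be a random filter with independent $\mathcal N(0,(K+1)R^2/\log m)$ entries. Define the graph kernel

$$
\kappa(\mathcal G,\mathcal G')=\mathbb E\,[\phi_{\boldsymbol\gamma}(\mathcal G)\phi_{\boldsymbol\gamma}(\mathcal G')].
$$

The algorithm minimizes the empirical risk over the ball of radius $2\sqrt m$ in its reproducing kernel Hilbert space (RKHS). By the representer theorem, this is a convex program in $m$ variables and a linear learner of width 1. In Appendix D, we prove:

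**Theorem 4.4.** *For every 1-Lipschitz $\sigma$, all $n$ and $F$, all $m\ge2$ and every distribution $\mathcal D$,*

$$
\mathbb E\,\mathcal L_{\mathcal D}(\hat h)\le\mathrm{opt}(\mathcal D)+12(K+1)R\sqrt{\frac{\log 2n}{\log m}} .
$$

### 4.4 Lower Bound on the Generalization Error

Our main result shows that this slow rate is unavoidable.

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let $\sigma$ be 1-Lipschitz with right derivative $s>0$ at zero, and let $R>0$ and $K\ge1$. There is $\varepsilon_0=\varepsilon_0(\sigma,R)>0$ such that, whenever*

$$
0<\varepsilon\le\varepsilon_0,\qquad \log n\ge\exp\big(C(\log\log\tfrac1\varepsilon)^2\big),\qquad F\ge n,\qquad m,P\le n^{c(sR/\varepsilon)^2},
$$

*both of the following hold.*

*(a) For every linear learner of width $P$, some distribution $\mathcal D$ satisfies $\mathbb E\,\mathcal L_{\mathcal D}(\hat h)\ge\mathrm{opt}(\mathcal D)+\varepsilon$.*

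*(b) For every convex surrogate with $P$ variables, some distribution $\mathcal D$ satisfies $\inf_{\theta}\mathbb E\,\tilde J(\theta;\mathcal G,y)\ge\mathrm{opt}(\mathcal D)+\varepsilon$.*

*In both cases, $\mathcal D$ is supported on forests of stars with one-hot node labels, and $\mathcal S$ is the symmetrically normalized adjacency matrix.*

*Proof (sketch).* The full proof is in Appendix E. Take a formula from Theorem 4.2 and hide each of its positions among $N$ candidates. The graph lists all possible terms, one per star, and the filter selects the candidates. Max pooling then computes the value of the selected list. Duality gives labels that correlate with this value but with no function of low degree. For most filters, these labels are almost uncorrelated with any given small function space. Rejection sampling handles spaces that depend on the sample. A separation argument reduces convex surrogates to linear predictors. ∎

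The activation condition covers the identity, ReLU, $\tanh$ and $\sin$. It also covers the smoothed hinge and the rescaled erf.

**Corollary 4.6.** *Fix $\sigma,R,K$ as in Theorem 4.5, and let $F\ge n$. There is an absolute constant $c_1>0$ such that, for large $n$ and*

$$
1\le\frac{\log m}{\log n}\le\exp\exp\big(c_1\sqrt{\log\log n}\big),
$$

*the best worst-case expected excess risk among linear learners of width at most $m$ is $\Theta(\sqrt{\log n/\log m})$.*

*Proof.* Theorem 4.4 gives the upper bound. For the lower bound, take $c_1=C^{-1/2}$ and $\varepsilon=\min\{\varepsilon_0,\,sR\sqrt{c\log n/\log m}\}$. For large $n$, we have $1/\varepsilon\le\exp\exp(c_1\sqrt{\log\log n})$, so Theorem 4.5(a) applies. ∎

## 5 CONCLUSION

In the range of Corollary 4.6, kernelizing a max-pooled GCN effectively replaces the sample size $m$ by $\log m$. No choice of kernel, norm constraint or matrix factorization avoids this loss.

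The result is asymptotic, and our lower-bound constant $c$ is extremely small. The hard distributions have noisy labels, as an oracle inequality permits. The bound does not cover methods that learn new features from the labels, such as deep layer-wise training. It remains open whether the exponent $1/\varepsilon^2$ persists when $n$ is only polynomial in $1/\varepsilon$.

## References

- Ambainis, A. (2005). Polynomial degree and lower bounds in quantum complexity: Collision and element distinctness with small range. *Theory of Computing*.
- Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*.
- Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Bun, M., Kothari, R. and Thaler, J. (2018). The polynomial method strikes back. *STOC*.
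- Bun, M. and Thaler, J. (2017). A nearly optimal lower bound on the approximate degree of $\mathsf{AC}^0$. *FOCS*.
- Chen, H., Cramer, R., Goldwasser, S., de Haan, R. and Vaikuntanathan, V. (2007). Secure computation from random error correcting codes. *EUROCRYPT*.
- Chornomaz, B., Moran, S. and Waknine, T. (2025). On reductions and representations of learning problems in Euclidean spaces. *STOC*.
- Cohen, S., Agmon, N. and Shaham, U. (2026). Convexified message-passing graph neural networks. *AISTATS*. arXiv:2505.18289.
- Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. *COLT*.
- Ergen, T. and Pilanci, M. (2021). Implicit convex regularizers of CNN architectures. *ICLR*.
- Hsu, D., Sanford, C., Servedio, R. and Vlatakis-Gkaragkounis, E. (2021). On the approximation power of two-layer networks of random ReLUs. *COLT*.
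- Kamath, P., Montasser, O. and Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.
- Klivans, A. and Sherstov, A. (2010). Lower bounds for agnostic learning via approximate rank. *Computational Complexity*.
- Ledent, A., Mustafa, W., Lei, Y. and Kloft, M. (2021). Norm-based generalisation bounds for deep multi-class convolutional neural networks. *AAAI*.
- Mroueh, Y., Rennie, S. and Goel, V. (2015). Random maxout features. arXiv:1506.03705.
- Ozarow, L. and Wyner, A. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Sherstov, A. (2011). The pattern matrix method. *SIAM Journal on Computing*.
- Sherstov, A. (2022). The approximate degree of DNF and CNF formulas. *STOC*.
- Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.
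- Vardi, G., Shamir, O. and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. *NeurIPS*.
- Yehudai, G. and Shamir, O. (2019). On the power and limitations of random features for understanding neural networks. *NeurIPS*.
- Zhang, Y., Liang, P. and Wainwright, M. (2017). Convexified convolutional neural networks. *ICML*.

# Supplementary Materials

## A TWO ENCODINGS

### A.1 Secret Sharing

**Lemma A.1.** *Let $u\ge64$ be a power of two, and let $t\ge1$ be an integer with $|\Sigma|\le2^t$. Put $Q=u^2$ and $b=u^2t$. There are nonempty sets $\mathcal C_a\subseteq\mathbb F_Q^b$, for $a\in\Sigma$, such that:*

1. *any $t$ coordinates of a uniform element of $\mathcal C_a$ are uniform on $\mathbb F_Q^t$;*
2. *words from different sets agree in fewer than $b/u$ coordinates.*

*Proof.* Choose $A\in\mathbb F_Q^{3t\times b}$ and vectors $c_a\in\mathbb F_Q^b$ independently and uniformly. Let $\mathcal C_a$ be $c_a$ plus the row space of $A$.

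Property 1 holds if every $t$ columns of $A$ are linearly independent. This fails with probability at most $\binom btQ^tQ^{-3t}\le(e/Q)^t<1/2$.

For $a\ne a'$ and $\rho\in\mathbb F_Q^{3t}$, the vector $c_a-c_{a'}+\rho A$ is uniform. It has at least $b/u=ut$ zeros with probability at most $\binom b{ut}Q^{-ut}\le(e/u)^{ut}$. Hence property 2 fails with probability at most $4^tu^{6t}(e/u)^{ut}<1/2$. ∎

### A.2 Moment Matching

**Lemma A.2.** *For every integer $D\ge1$ and $\delta\in(0,1)$, there are finitely supported random variables $Y_0,Y_1\in[0,D^2/\delta]$ with equal moments of orders $0,\dots,D$, such that*

$$
\Pr[Y_0\ne0]\le4\delta,\qquad\Pr[Y_1\ne1]\le4\delta,\qquad\mathbb EY_0=\mathbb EY_1\le2\sqrt D .
$$

*Proof.* For polynomials $f$ of degree at most $D$, Lagrange interpolation gives $f(\delta)=\sum_{j=0}^D\ell_jf(j^2)$. Here $\ell_0=\prod_{i=1}^D(1-\delta/i^2)>0$. For $j\ge1$,

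$$
|\ell_j|\le\frac{\delta}{j^2}\prod_{i\in[D]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac{2\delta}{j^2}\binom{2D}{D+j}\Big/\binom{2D}{D}.
$$

Therefore $\sum_{j\ge1}|\ell_j|\le4\delta$ and $\sum_{j\geq 1}j^2|\ell_j|\le\delta\,4^D/\binom{2D}D\le2\delta\sqrt D$.

Taking $f=1$ shows that $Z:=\sum_j(\ell_j)_+=1+\sum_j(-\ell_j)_+\ge1$. Let $Y_0=j^2/\delta$ with probability $(\ell_j)_+/Z$. Let $Y_1=1$ with probability $1/Z$, and $Y_1=j^2/\delta$ with probability $(-\ell_j)_+/Z$. The interpolation identity makes the moments equal. The two sums above give the remaining claims. ∎

## B PROOF OF LEMMA 4.1

Put $t=\lceil\log_2L\rceil$ and take the sets $\mathcal C_a$ from Lemma A.1. Apply Lemma A.2 with $D=u^2g^4$ and $\delta=u^{-4}$. Define

$$
H=D^2/\delta=u^8g^8,\qquad B=L'/u .
$$

Then $d'=dtD$. Since $L/d\ge g^{12}\ge8u^9g^9$, we also have

$$
B\ge8d'H. \tag{1}
$$

**The new formula.** A *cell* is a triple $(i,l,\alpha)\in[L]\times[b]\times\mathbb F_Q$. The cells with first coordinate $i$ form *group $i$*. The alphabet $\Sigma'$ consists of all cells and one blank, so $|\Sigma'|=Lbu^2+1\le L'$.

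A new term is specified by an old term $T$, a word $c^i\in\mathcal C_a$ for each $(i,a)\in T$, and distinct positions $j(i,l)\in[L']$. It consists of the $bW$ literals

$$
\big(j(i,l),\,(i,l,c^i_l)\big),\qquad(i,a)\in T,\quad l\in[b].
$$

The new formula contains all such terms. Write $\mathrm{val}'$ for its value.

**The random encoding.** Given $x\in\Sigma^L$, perform three steps.

1. Draw independent uniform words $C^i\in\mathcal C_{x_i}$.
2. Independently for each cell $e=(i,l,\alpha)$, draw $\xi_e$ as $Y_1$ if $C^i_l=\alpha$, and as $Y_0$ otherwise. Put $\Xi=\sum_e\xi_e$.
3. If $\Xi\le B$, draw a list $x'\in(\Sigma')^{L'}$ with independent entries. Each entry equals $e$ with probability $\xi_e/B$, and is blank with the remaining probability.

Suppose that $p'$ is an $\eta'$-separator of degree less than $d'$ for the new formula, where $\eta'=\eta+3/u$. On the simplex $\{\xi\ge0:\Xi\le B\}$, the expectation $\mathbb E[p'(x')\mid\xi]$ is a polynomial $q(\xi)$ of total degree less than $d'$, and $|q|\le1$ there. Extend $q$ as a polynomial to all $\xi$, and set

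$$
p(x)=\mathbb E\,q(\xi).
$$

We show that $p/(1+e^{-u})$ is an $\eta$-separator of degree less than $d$, which is a contradiction.

**Step 1: The degree.** Fix a monomial of $q$. Call a cell *heavy* if its exponent exceeds $D$. There are fewer than $d'/D=dt$ heavy cells.

The expectation of the monomial is a product over groups. By moment matching, the factor of group $i$, conditioned on $C^i$, depends only on those coordinates $l$ that carry a heavy cell. If the group has at most $t$ heavy cells, Lemma A.1(1) shows that its averaged factor does not depend on $x_i$. Fewer than $d$ groups have more than $t$ heavy cells. So $p$ has degree less than $d$.

**Step 2: Leaving the simplex.** Condition on the words $C^i$. Since $g\ge8u^4$,

$$
\mathbb E\,\Xi\le2\sqrt D\cdot Lbu^2=2u^3g^2bL\le B/4 .
$$

We have $e^z\le1+2z$ on $[0,1]$, and $\xi_e\le H$. Independence therefore gives $\mathbb E\,e^{\Xi/H}\le e^{B/(2H)}$.

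By the extremal growth property of Chebyshev polynomials, a polynomial of degree at most $d'$ that is bounded by 1 on $[0,1]$ is bounded by $(4z)^{d'}$ at $z\ge1$. Apply this to $q$ along the ray through $\xi$. For $\Xi>B$, inequality (1) yields

$$
\max\{1,|q(\xi)|\}\le(4\Xi/B)^{d'}\le e^{2d'\Xi/B}\le e^{\Xi/(4H)}\le e^{\Xi/H}e^{-3B/(4H)} .
$$

Taking expectations,

$$
\mathbb E\big[\max\{1,|q(\xi)|\}\,\mathbf 1_{\Xi>B}\big]\le e^{-B/(4H)}\le e^{-2d'}\le e^{-u}. \tag{2}
$$

In particular, $|p|\le1+e^{-u}$ and $\Pr[\Xi>B]\le e^{-u}$.

**Step 3: The value is preserved.** Call a cell $(i,l,\alpha)$ *faulty* if $\xi_{(i,l,\alpha)}\ne\mathbf 1[C^i_l=\alpha]$. A group has $u^4t$ cells. Given the words, each is faulty independently with probability at most $4u^{-4}$. The probability that some group has at least $b/u=ut$ faulty cells is therefore at most

$$
L\binom{u^4t}{ut}(4u^{-4})^{ut}\le2^t(4e/u)^{ut}\le2^{1-u}.
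$$

Assume that this does not happen and that $\Xi\le B$.

For the upper bound on $\mathrm{val}'$, consider a new term built from $T$, and a literal $(i,a)\in T$ with $x_i\ne a$. The cell $(i,l,c^i_l)$ can occur in $x'$ only if $c^i_l=C^i_l$ or the cell is faulty. By Lemma A.1(2), at most $2b/u$ of the $b$ corresponding literals hold. Hence $\mathrm{val}'(x')\le\mathrm{val}(x)+2/u$.

For the lower bound, let $T$ attain $\mathrm{val}(x)$. For each satisfied literal $(i,a)\in T$, choose $c^i=C^i$. This specifies $bW\,\mathrm{val}(x)$ cells, of which at most $bW/u$ are faulty. Each of the others has $\xi_e=1$, so it is absent from $x'$ with probability $(1-1/B)^{L'}\le e^{-u}$. By Markov's inequality, more than $bW/u$ of them are absent with probability at most $ue^{-u}$.

Assign to each present cell a position where it occurs. These positions are distinct because the cells are distinct. Complete the term with arbitrary admissible words and unused positions, which is possible since $bW\le L'$. This gives $\mathrm{val}'(x')\ge\mathrm{val}(x)-2/u$.

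Thus, except with probability $e^{-u}+2^{1-u}+ue^{-u}\le1/(3u)$,

$$
\Xi\le B\quad\text{and}\quad|\mathrm{val}'(x')-\mathrm{val}(x)|\le2/u. \tag{3}
$$

**Step 4: Separation.** If $\mathrm{val}(x)\ge1-\eta$, then (3) implies $p'(x')\ge\eta'$. Using $|p'|\le1$ and (2),

$$
p(x)\ge\eta'-\frac2{3u}-e^{-u}\ge\eta+\frac2u\ge\eta(1+e^{-u}).
$$

In the same way, $\mathrm{val}(x)\le\eta$ implies $p(x)\le-\eta(1+e^{-u})$. So $p/(1+e^{-u})$ is the required separator. ∎

## C PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

**Proof of Theorem 4.2.** Let $L_0$ be the largest power of two with $L_0^4\le\lambda$. Start with length $L_0$, alphabet $\{0,1\}$ and the single term $\{(1,1)\}$. No constant function separates its two values. So it is $(1,1/20)$-hard, with $W=1$.

At each stage, write $L/d=2^a$. While $a\ge2000$, apply Lemma 4.1 with $g=2^{\lfloor a/12\rfloor}$ and with $u$ the power of two in $(a/2,a]$. Then $u\ge64$, $g\ge8u^4$ and $L/d\ge g^{12}$.

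A round replaces $a$ by $a-\lfloor a/12\rfloor\le12a/13$. Hence there are $O(\log\log\lambda)$ rounds. The total increase in $\eta$ is at most

$$
\sum\frac3u\le\sum\frac6a\le\frac{6\cdot13}{2000}<\frac1{20}.
$$

So $\eta$ stays below $1/10$ throughout.

Each round preserves $(L/W)(L/d)^3$, whose value is $L_0^4\in(\lambda/16,\lambda]$. At the end, $1\le L/d<2^{2000}$. This gives the first two inequalities of the theorem with $c_0=2^{-6004}$.

At every stage $L\le\lambda W$. As long as $W\le\lambda$, a round therefore multiplies $W$ by $b=O(\log^3\lambda)$. By induction over the rounds, $W\le\exp(C_0(\log\log\lambda)^2)\le\lambda$ throughout, once $\lambda$ is large. ∎

**Proof of Corollary 4.3.** Take a formula from Theorem 4.2. Apply Lemma A.1 with $u=64$ and $t=\lceil\log_2L\rceil$. Introduce a Boolean variable $z_{i,l,\alpha}$ for each cell, so that $\nu=64^4tL$.

For each term $T$, each subset $T_0\subseteq T$ of size $\lceil W/2\rceil$, and each choice of words $c^i\in\mathcal C_a$ for $(i,a)\in T_0$, include the conjunction of all the variables $z_{i,l,c^i_l}$. This monotone DNF has width at most $bW=\exp(O((\log\log\nu)^2))$. On the one-hot encoding of words $C^i\in\mathcal C_{x_i}$, it equals $\mathbf 1[\mathrm{val}(x)\ge1/2]$.

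Suppose that a polynomial $f$ of degree less than $dt$ approximates the DNF within $1/3$. Averaging $\frac65(f-\frac12)$ over uniform words $C^i\in\mathcal C_{x_i}$ gives a $1/10$-separator. Its degree is less than $d$, by Lemma A.1(1) as in Step 1 above. This contradicts hardness. So the approximate degree is at least $dt=\Omega(\nu)$. ∎

## D PROOF OF THEOREM 4.4

Let $\mathbf z_i$ be the concatenation of $\mathbf z_i^0,\dots,\mathbf z_i^K$. Each $\langle\boldsymbol\gamma,\mathbf z_i\rangle$ is a centered Gaussian of variance at most $v=(K+1)^2R^2/\log m$. Thus $\mathbb E\exp(\langle\boldsymbol\gamma,\mathbf z_i\rangle^2/4v)\le\sqrt2$, and Jensen's inequality gives

$$
\mathbb E\max_i\langle\boldsymbol\gamma,\mathbf z_i\rangle^2\le4v\log2n=:\beta^2 .
$$

Since $\sigma$ is 1-Lipschitz, $\kappa(\mathcal G,\mathcal G)\le\beta^2$. For the same reason, $\tilde\phi_{\mathbf a}:=\mathbb E\,\phi_{\mathbf a+\boldsymbol\gamma}$ satisfies $|\tilde\phi_{\mathbf a}-\phi_{\mathbf a}|\le\beta$ on every input.

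Let $r_{\mathbf a}$ be the density of $\mathbf a+\boldsymbol\gamma$ with respect to the law of $\boldsymbol\gamma$. Then $\tilde\phi_{\mathbf a}=\mathbb E[r_{\mathbf a}(\boldsymbol\gamma)\phi_{\boldsymbol\gamma}]$. For an admissible filter $\mathbf a$, its squared RKHS norm is therefore at most

$$
\mathbb E\,r_{\mathbf a}(\boldsymbol\gamma)^2=\exp\Big(\frac{\|\mathbf a\|_2^2\log m}{(K+1)R^2}\Big)\le m .
$$

So every member of $\mathcal F_{\max}$ is uniformly within $2\beta$ of the ball of radius $2\sqrt m$. That ball has Rademacher complexity at most $2\sqrt m\cdot\beta/\sqrt m=2\beta$. The loss is 1-Lipschitz, so symmetrization and contraction (Bartlett and Mendelson, 2002) bound the expected estimation error by $4\beta$. The total is $6\beta$, as claimed. ∎

## E PROOF OF THEOREM 4.5

### E.1 Parameters

Apply Theorem 4.2 with $\lambda=(sR/(128\varepsilon))^2$, and set

$$
\tau=R\sqrt{W/L},\qquad N=\lfloor n^{1/(2W)}\rfloor,\qquad M=\lfloor N^{d/15}\rfloor .
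$$

Then $128\varepsilon\le s\tau\le128\varepsilon/\sqrt{c_0}$. Choose $\varepsilon_0$ so small that Theorem 4.2 applies, $\lambda\le\varepsilon^{-3}$, $2^{c_0\lambda}\ge7/\varepsilon$, and

$$
\tau\le s/8,\qquad|\sigma(z)-\sigma(0)-sz|\le s\tau/8\quad\text{for }z\in[0,\tau]. \tag{4}
$$

Since $L\le\lambda W$, the hypothesis on $n$ gives $N\ge L^{15/c_0}\ge2L^2$, provided the absolute constant $C$ is large. Also $N\ge n^{1/(4W)}$ and $d/W\ge c_0^2\lambda$. With $c=c_0^2/(60\cdot128^2)$, it follows that

$$
M\ge\max\{m,\ P,\ |\Sigma|^L,\ 7/\varepsilon\}. \tag{5}
$$

No function $f$ of degree less than $d$ is uniformly within $1/4$ of $\mathrm{val}$, since $\frac43(f-\frac12)$ would then be a $1/10$-separator. By duality, there is $\psi:\Sigma^L\to\mathbb R$ that is orthogonal to all functions of degree less than $d$ and satisfies

$$
\|\psi\|_1=1,\qquad\langle\psi,\mathrm{val}\rangle\ge1/4 .
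$$

In particular, $|\psi|\le|\Sigma|^L\le M$.

### E.2 Graphs, Filters and Labels

Identify $\Sigma$ with a cyclic group. A *table* is $\chi\in\Sigma^{[L]\times[N]}$, and a *key* is $\omega=(r,v)\in[N]^L\times\Sigma^L$. Together they select a list $x(\omega,\chi)$ with entries $\chi_{i,r_i}+v_i$. Put $\psi_\omega(\chi)=\psi(x(\omega,\chi))$.

The graph $\mathcal G_\chi$ has node labels in $\{\circ\}\cup([L]\times[N]\times\Sigma)$. It contains one star for each term $T$ and each choice of indices $\rho_i\in[N]$, $(i,a)\in T$. The center has label $\circ$, and the $W$ leaves have labels

$$
(i,\ \rho_i,\ a-\chi_{i,\rho_i}),\qquad(i,a)\in T .
$$

This uses at most $(W+1)(L^2N)^W\le N^{2W}\le n$ nodes and at most $N^2\le F$ labels. Pad the graph to $n$ nodes with isolated nodes labeled $\circ$. Their rows of $\mathcal S$ are zero.

Every edge has weight $1/\sqrt W$ in $\mathcal S$. The leaves of a star have distinct labels, so the rows of $\mathcal X$, $\mathcal S\mathcal X$ and $\mathcal S^2\mathcal X$ have norm at most 1. Since $\mathcal S^3=\mathcal S$, the input is admissible for every $K$.

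For a key $\omega$, take the filter with

$$
\mathbf a_1=\frac R{\sqrt L}\sum_{i=1}^L\mathbf e_{(i,r_i,v_i)}
$$

and all other hops zero. Let $\Phi_\omega=\phi_{\mathbf a}-\phi_{\mathbf 0}\in\mathcal F_{\max}$. Leaves and isolated nodes have preactivation 0. The center of the star $(T,\rho)$ has preactivation

$$
\frac\tau W\,\big|\{(i,a)\in T:\ \rho_i=r_i,\ x(\omega,\chi)_i=a\}\big|.
$$

The largest preactivation is therefore $\tau\,\mathrm{val}(x(\omega,\chi))$. By (4),

$$
|\Phi_\omega(\mathcal G_\chi)-s\tau\,\mathrm{val}(x(\omega,\chi))|\le s\tau/8,\qquad|\Phi_\omega(\mathcal G_\chi)|\le\tau. \tag{6}
$$

From now on, regard functions on graphs as functions of $\chi$. Define $\mathcal D_\omega$ as the equal mixture of two experiments, each of which outputs $(\mathcal G_\chi,y)$:

- $\chi$ is uniform and $y$ is an independent uniform sign;
- $\chi$ has density $|\psi_\omega|$ and $y=\operatorname{sign}\psi_\omega(\chi)$.

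Then $\mathbb E[yh]=\frac12\langle h,\psi_\omega\rangle$ for every function $h$ of $\chi$. By (6), $\langle\Phi_\omega,\psi_\omega\rangle\ge s\tau/8$. Since $J(z,y)\le\log2-yz/2+z^2/8$,

$$
\mathrm{opt}(\mathcal D_\omega)\le\log2-\frac{s\tau}{32}+\frac{\tau^2}8\le\log2-\frac{s\tau}{64}\le\log2-2\varepsilon. \tag{7}
$$

### E.3 Small Spaces Do Not Predict the Labels

The first lemma is the pattern matrix computation of Sherstov (2011), carried out over a cyclic group.

**Lemma E.1.** *For every real function $h$ of $\chi$ and a uniform key $\omega$, we have $\mathbb E_\omega\langle h,\psi_\omega\rangle^2\le N^{-d}\|h\|_2^2$.*

*Proof.* For $\zeta\in\Sigma^L$, let $\zeta^r$ be the table with entry $\zeta_i$ at $(i,r_i)$ and zeros elsewhere. Expanding $\psi$ in characters and applying Parseval's identity in $v$ gives

$$
\mathbb E_v\langle h,\psi_\omega\rangle^2=\sum_\zeta|\hat\psi(\zeta)|^2\,|\hat h(\zeta^r)|^2 .
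$$

Here $|\hat\psi(\zeta)|\le1$, and $\hat\psi(\zeta)=0$ unless $\zeta$ has at least $d$ nonzero entries. A table with $j$ nonzero entries equals $\zeta^r$ for at most one $\zeta$, and then with probability $N^{-j}$ over $r$. Average over $r$ and apply Parseval's identity to $h$. ∎

Let $\Lambda(z)=(\log2-z/2)_+$, so that $J(z,y)\ge\Lambda(yz)$. For a linear space $V$, define its *gain* by

$$
\Gamma_\omega(V)=\log2-\inf_{h\in V}\mathbb E_{\mathcal D_\omega}\Lambda(yh)\ \ge0 .
$$

**Lemma E.2.** *Every space $V$ satisfies $\mathbb E_\omega\Gamma_\omega(V)\le3N^{-d/3}\dim V$.*

*Proof.* It suffices to consider $h$ with $\mathbb E\,\Lambda(yh)\le\log2$. The first experiment alone contributes at least $\|h\|_1/8$ to this expectation, so $\|h\|_1\le6$.

By Auerbach's lemma, $V$ has a basis $(f_j)$ with $\|f_j\|_1=1$ in which the coefficients of each $h$ have absolute value at most $\|h\|_1$. Let $E=\{\chi:\sum_j|f_j(\chi)|>N^{d/3}\}$. Bound $\Lambda$ below by zero on $E$, and by its linear part off $E$. This gives

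$$
\Gamma_\omega(V)\le\Pr_{\mathcal D_\omega}[\chi\in E]+\frac32\sum_j\big|\langle f_j\mathbf 1_{E^c},\psi_\omega\rangle\big| .
$$

For every $\chi$, we have $\mathbb E_\omega|\psi_\omega(\chi)|=1$. So the first term averages to the uniform measure of $E$, which is at most $N^{-d/3}\dim V$ by Markov's inequality.

Also $\|f_j\mathbf 1_{E^c}\|_2^2\le N^{d/3}\|f_j\|_1=N^{d/3}$. By Lemma E.1, each summand has mean at most $N^{-d/3}$. ∎

### E.4 Linear Learners

Under $\mathcal D_\omega$, the table $\chi$ has density $(1+|\psi_\omega|)/2\le M$. Generate the training set from an infinite sequence of independent uniform tables, as follows. Accept each table with probability $(1+|\psi_\omega(\chi)|)/(2M)$. Keep the first $m$ accepted tables, and draw their labels from the conditional law under $\mathcal D_\omega$.

The expected number of trials is $mM\le M^2$. So more than $M^3$ trials are needed with probability at most $1/M$.

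Let $V$ be the sum of $U_0$ and the spaces $U(\mathcal G_\chi)$ over the first $M^3$ tables, whether accepted or not. This space is independent of $\omega$, and $\dim V\le P(M^3+1)\le2M^4$. It contains $\hat h$ whenever $M^3$ trials suffice. Otherwise we use only that the risk is nonnegative. By Lemma E.2 and (5),

$$
\mathbb E_\omega\,\mathbb E\,\mathcal L_{\mathcal D_\omega}(\hat h)\ge\log2-\frac1M-6M^4N^{-d/3}\ge\log2-\frac7M\ge\log2-\varepsilon .
$$

Some key attains at least this average. Together with (7), this proves (a).

### E.5 Convex Surrogates

We use the sandwich theorem, a consequence of Fenchel duality (Rockafellar, 1970, Theorem 31.1). If a finite concave function lies below a finite convex function on a convex subset of $\mathbb R^P$, then some affine function lies between them.

Since $J(z,1)+J(z,-1)\ge2\log2$, every input $\mathcal G$ satisfies

$$
\log2-\tilde J(\theta;\mathcal G,1)\le\tilde J(\theta;\mathcal G,-1)-\log2\qquad(\theta\in\mathcal K).
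$$

The left side is concave in $\theta$ and the right side is convex. Choose $h_\theta(\mathcal G)$, affine in $\theta$, such that $h_\theta(\mathcal G)/2$ lies between them. As $\tilde J\ge0$, we obtain

$$
\tilde J(\theta;\mathcal G,y)\ge\Lambda\big(y\,h_\theta(\mathcal G)\big).
$$

All the functions $h_\theta$ lie in one space of dimension at most $P+1\le2M^4$. By Lemma E.2 and (5), some key $\omega$ satisfies

$$
\inf_\theta\mathbb E_{\mathcal D_\omega}\tilde J(\theta;\mathcal G,y)\ge\log2-6/M\ge\log2-\varepsilon .
$$

Together with (7), this proves (b). ∎
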